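\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[margin=2.75cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cl}{\overline{C}}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title[Simpson Conversion with Any Number of Strata]{Simpson Conversion in Binary Contingency Tables \\ with Any Number of Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Linusson and Stamps determined which triangulations of the cube can be induced by the sum of two $2\times2\times2$ contingency tables that induce a common triangulation. We solve this problem for any number of tables inducing arbitrary triangulations, without the use of a computer. In particular, we settle the seventeen cases that they left open: six are impossible and eleven occur. We also prove that, for $n$ binary variables, the number of tables needed to make every conversion possible is asymptotic to $2^n/n$.
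\end{abstract}

\maketitle

\section{Introduction}

When a population is divided into strata, an association that is present in every stratum need not survive the pooling of the data. Two events $X$ and $Y$ may satisfy
$$P(X\cap Y \mid S) > P(X\mid S)\,P(Y\mid S)$$
for each stratum $S$, although $P(X\cap Y)<P(X)P(Y)$. This is Simpson reversal. With three or more events, a single sign no longer describes the pattern of association. One can record instead the triangulation of the cube induced by the logarithms of the entries of the contingency table. Beerenwinkel, Pachter and Sturmfels \cite{BPS} introduced such triangulations into genetics as the shapes of fitness landscapes.

Linusson and Stamps \cite{LS} speak of a \emph{Simpson conversion} from $A$ to $B$ when two $2\times2\times2$ tables both induce the triangulation $A$ and their sum induces $B$. Their main result \cite[Theorem~5.6]{LS} says that a parity condition at the vertices of the cube is the only obstruction; the conversions that it allows were found by random search. They also searched for examples in which the two summands induce different triangulations, and were left with seventeen symmetry classes that they could neither realise nor exclude \cite[Section~6.2]{LS}. Finally, they asked what happens in higher dimensions. The closest other work that we know is by Seigal and Mont\'ufar \cite{SM}, who characterised the sums of three $2\times2\times2$ tables in each of which the variables are independent. A different extension, in which one association is reversed repeatedly by successive factors, is studied in \cite{DW}.

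In this paper, we allow any number $k$ of strata, each with its own triangulation. Our main result, Theorem~\ref{thm:main}, determines exactly which triangulations of the $3$-dimensional cube the sum can induce. For $k=2$ there is precisely one obstruction besides parity, and it accounts for six of the seventeen open classes. For $k=3$ the only obstruction comes from the two regular tetrahedra inscribed in the cube, and for $k\geq4$ there is none. The theorem of Linusson and Stamps is the case of two strata with equal triangulations, so it too receives a proof by hand. Our second result, Theorem~\ref{thm:high}, shows that in dimension $n$ the threshold $4$ becomes $(1+o(1))2^n/n$, whether or not the strata are required to share a triangulation.

The paper is organised as follows. Section~\ref{S:2D} fixes the terminology and reviews reversal on a square. Section~\ref{S:corr} sets up coordinates for the triangulations of the $3$-dimensional cube. In Section~\ref{S:3D} we establish the obstructions, construct all the remaining conversions, and deduce the main theorem. Section~\ref{S:high} treats higher dimensions, and Section~\ref{S:future} lists some open questions.

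\section{Triangulations and Simpson Reversal}\label{S:2D}

A \emph{table} is a positive function $F$ on the vertices of the $n$-dimensional cube. All operations on functions are pointwise. A real function $f$ on the vertices \emph{induces} a subdivision of the cube, obtained by projecting the upper faces of the convex hull of its graph, and a table $F$ induces the same subdivision as $\ln F$. By a triangulation we always mean one that is induced in this way. We write $f\equiv g$ if $f-g$ is affine.

We use the following standard facts, for which see \cite[Chapters~2 and~5]{DRS}. The functions inducing a triangulation $A$ form an open convex cone $C_A$, which is invariant under adding affine functions. Its closure $\Cl_A$ consists of the functions whose piecewise linear interpolation on $A$ is concave, and $C_A+\Cl_A=C_A$. For $f\in C_A$, a nonempty set $S$ of vertices spans a simplex of $A$ if and only if some affine function $\ell\geq f$ equals $f$ exactly on $S$. In particular, if one diagonal of a rectangle of vertices is an edge of $A$, then $f$ has a larger sum on the ends of that diagonal than on the ends of the other.

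\begin{definition}
A list $(A_1,\dots,A_k;B)$ of triangulations is \emph{feasible} if there are tables $F_1,\dots,F_k$ such that $F_i$ induces $A_i$ for each $i$ and $F_1+\dots+F_k$ induces $B$. A square face of the cube is \emph{reversed} if all the $A_i$ use one of its diagonals and $B$ uses the other.
\end{definition}

The following restates \cite[Lemma~5.1]{LS} in terms of the share of each cell that belongs to the first stratum.

\begin{lemma}\label{L:square}
Let $F$, $G$ and $F+G$ induce $A_1$, $A_2$ and $B$, and put $p=F/(F+G)$. Let $v$ be a vertex of a reversed face, and let $a$ and $b$ be its neighbours in that face. Then $(p_a-p_v)(p_b-p_v)$ is negative if the diagonal of $A_1$ on that face contains $v$, and positive otherwise.
\end{lemma}

\begin{proof}
Let $c$ be the fourth vertex and put $q=1-p$. The numbers $p_ap_b/p_v-p_c$ and $q_aq_b/q_v-q_c$ are both negative in the first case and both positive in the second. Their sum is $(p_a-p_v)(p_b-p_v)/(p_vq_v)$.
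\end{proof}

\section{Linear Forms and Triangulations in Three Dimensions}\label{S:corr}

In this section and the next, the vertex set is $\{-1,1\}^3$ unless we say otherwise. Put $m_1=x_2x_3$, $m_2=x_1x_3$ and $m_3=x_1x_2$. Every function has a unique expression
$$f\equiv \alpha_1m_1+\alpha_2m_2+\alpha_3m_3+\delta\,x_1x_2x_3,$$
where $\alpha_1,\alpha_2,\alpha_3,\delta$ are linear forms in $f$. We denote the face $x_j=\sigma$ by $(j,\sigma)$. On this face, $f$ is an affine function plus $(\alpha_j+\sigma\delta)m_j$. Hence, for $f\in C_A$, the sign
$$A(j,\sigma):=\sgn(\alpha_j+\sigma\delta)$$
depends only on $A$, and the diagonal of $A$ on the face joins the two vertices at which $m_j=A(j,\sigma)$. The diagonals on two opposite faces are parallel when their signs agree. Otherwise $\delta$ determines both signs:
\begin{equation}\label{E:twist}
A(j,+)\neq A(j,-)\quad\Longrightarrow\quad A(j,\sigma)=\sigma\sgn\delta .
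\end{equation}
Following \cite{LS}, we call a vertex \emph{empty} in $A$ if it lies on no face diagonal of $A$.

\begin{lemma}\label{L:prism}
Suppose that $A(j,+)=A(j,-)=s$. Then either $sm_j\in\Cl_A$, or $A$ is induced by a function $a_1m_1+a_2m_2+a_3m_3$ with $a_1a_2a_3<0$.
\end{lemma}

\begin{proof}
Negating a coordinate negates two of the $m_j$, so the statement is invariant under the symmetries of the cube. We may therefore take $j=3$ and $s=-1$, so that the two diagonals lie in the plane $x_1+x_2=0$. On the vertices, $-m_3$ agrees with the concave function $1-|x_1+x_2|$. If no edge of $A$ crosses the plane, this function is affine on each tetrahedron, and $-m_3\in\Cl_A$.

An edge that does cross the plane must be an interior diagonal. Negating $x_3$ if necessary, we may assume that its ends are $\pm(1,1,1)$. Let $f\in C_A$. Then $f(x)+f(-x)$ is largest exactly at these two vertices, which says that $\alpha_i+\alpha_j>0$ for all $i\neq j$. Since $\alpha_3<-|\delta|$, we get $\alpha_1,\alpha_2>|\delta|$.

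For generic $f\in C_A$, the function $f'=\sum_j\alpha_jm_j$ also induces a triangulation: a minimal affine dependence involves at most five vertices, so it is not a multiple of $\delta$. This triangulation has the same face diagonals as $A$. It has the same interior diagonal, because $f'$ is maximal exactly at $\pm(1,1,1)$. These edges determine the triangulation. Indeed, the vertices $\pm(1,1,-1)$ lie on no diagonal, so their corner tetrahedra are present, and what remains is an octahedron that must be triangulated around the given interior diagonal. Thus $f'$ induces $A$.
\end{proof}

The second alternative describes the triangulations of Type~IV in \cite{LS}.

\section{Generalised Simpson Conversion in Three Dimensions}\label{S:3D}

We now decide which lists $(A_1,\dots,A_k;B)$ are feasible. We first prove that three configurations are impossible, and then construct tables for every list that avoids them.

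\subsection{Setup}

The first two conditions below concern $k=2$, and the third concerns $k=3$. Note that $-a$ is the vertex opposite to $a$.
\begin{itemize}
\item[(P)] There is a vertex whose three faces are reversed and which lies on an odd number of face diagonals of $A_1$.
\item[(E)] There is a vertex $v$ with distinct neighbours $a$ and $b$ such that $v$ and $-a$ are empty in $A_1$, $v$ and $-b$ are empty in $A_2$, and $a$ and $b$ are empty in $B$.
\item[(T)] All six faces are reversed, and the face diagonals of $B$ are the edges of a regular tetrahedron.
\end{itemize}
Condition (P) is the parity obstruction of \cite{LS}. Since $m_1m_2m_3=1$, a vertex $v$ whose three faces are reversed satisfies (P) if and only if
\begin{equation}\label{E:parity}
B(1,v_1)\,B(2,v_2)\,B(3,v_3)=-1 .
\end{equation}

\begin{example}\label{X:new}
Generic small perturbations of $-2m_1-x_1x_2x_3$, $-2m_2-x_1x_2x_3$ and $2m_3+x_1x_2x_3$ induce triangulations $A_1$, $A_2$ and $B$ with the signs in Table~\ref{T:signs}. Only the three faces at $v=(1,1,1)$ are reversed, and \eqref{E:parity} fails there, so (P) does not hold. However, (E) holds with $a=(-1,1,1)$ and $b=(1,-1,1)$.
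\end{example}

\begin{table}[ht]
\caption{The signs of a triple that satisfies (E) but not (P).}
\centering
\begin{tabular}{c|cccccc}
 & $(1,+)$ & $(1,-)$ & $(2,+)$ & $(2,-)$ & $(3,+)$ & $(3,-)$\\ \hline
$A_1$ & $-$ & $-$ & $-$ & $+$ & $-$ & $+$\\
$A_2$ & $-$ & $+$ & $-$ & $-$ & $-$ & $+$\\
$B$ & $+$ & $-$ & $+$ & $-$ & $+$ & $+$
\end{tabular}
\label{T:signs}
\end{table}

\subsection{Infeasible Conversions}

The first lemma is \cite[Lemmas~5.2 and~5.5]{LS}. We recall the argument for completeness.

\begin{lemma}\label{L:P}
If \textup{(P)} holds, then $(A_1,A_2;B)$ is infeasible.
\end{lemma}

\begin{proof}
Suppose that the list is feasible and that the three faces at $v$ are reversed. The three numbers that Lemma~\ref{L:square} attaches to these faces multiply to a square. So an even number of them are negative.
\end{proof}

The next obstruction cannot be seen at any single vertex.

\begin{lemma}\label{L:E}
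If \textup{(E)} holds, then $(A_1,A_2;B)$ is infeasible.
\end{lemma}

\begin{proof}
In this proof we label the vertices by $xyz\in\{0,1\}^3$, with $v=000$, $a=100$ and $b=010$. Suppose that $F$, $G$ and $H=F+G$ induce $A_1$, $A_2$ and $B$. For any table $T$, put $T'_{xz}=T_{x1z}/T_{x0z}$. With $p_{xz}=F_{x0z}/H_{x0z}$, we have $H'=pF'+(1-p)G'$. Exchanging $F$ with $G$ and $x$ with $y$ preserves the hypotheses, and replaces $p_{00},p_{01}$ by $1-p_{00},1-p_{01}$. So we may assume that $p_{00}\geq p_{01}$.

The empty vertices $000,011$ of $A_1$, $000,101$ of $A_2$, and $010,100$ of $B$ give, respectively,
\begin{gather}
F'_{01}<F'_{00},\qquad F'_{10}<F'_{00},\qquad F'_{01}<F'_{11}, \label{E:F}\\
\gamma:=\max(G'_{01},G'_{10})<\min(G'_{00},G'_{11}), \label{E:G}\\
H'_{00}<H'_{01},\qquad H'_{11}<H'_{10}. \label{E:H}
\end{gather}
They also give $F_{000}F_{101}<F_{100}F_{001}$ and $H_{000}H_{101}>H_{100}H_{001}$, whence
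\begin{equation}\label{E:p}
p_{00}p_{11}<p_{10}p_{01}.
\end{equation}

Put $D=\gamma-F'$, so that $\gamma-H'=pD+(1-p)(\gamma-G')$. By \eqref{E:G} and \eqref{E:H},
$$p_{00}D_{00}>\gamma-H'_{00}>\gamma-H'_{01}\geq p_{01}D_{01},$$
and in the same way $p_{11}D_{11}>p_{10}D_{10}$. By \eqref{E:F}, we have $D_{01}>D_{00}$, $D_{10}>D_{00}$ and $D_{01}>D_{11}$. It follows that $p_{00}D_{01}>p_{01}D_{01}$, and since $p_{00}\geq p_{01}$, this forces $D_{01}>0$. But now
$$p_{00}p_{11}D_{01}>p_{00}p_{11}D_{11}>p_{00}p_{10}D_{10}>p_{00}p_{10}D_{00}>p_{10}p_{01}D_{01}$$
contradicts \eqref{E:p}.
\end{proof}

Seigal and Mont\'ufar \cite{SM} showed that the face diagonals of a sum of three tables with independent variables never form a tetrahedron. The next lemma is the corresponding statement for summands whose face diagonals form the other tetrahedron.

\begin{lemma}\label{L:T}
If \textup{(T)} holds, then $(A_1,A_2,A_3;B)$ is infeasible.
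\end{lemma}

\begin{proof}
Suppose that $F_1,F_2,F_3$ and their sum $H$ realise the list. Let $u_1,\dots,u_4$ be the vertices of the tetrahedron, and let $X_a$ and $Y_a$ be the values of the probability vector $(F_1,F_2,F_3)/H$ at $u_a$ and $-u_a$. Whenever $\{a,b,c,d\}=\{1,2,3,4\}$, the vertices $u_a,u_b,-u_c,-u_d$ form a reversed face, so
\begin{equation}\label{E:XY}
X_aX_b<Y_cY_d\quad\text{in every coordinate.}
\end{equation}
The four points $X_a$ lie in a plane. By Radon's theorem, after relabelling, we are in one of the following two cases.

First, suppose that a point $Z$ is a convex combination both as $Z=\lambda_1X_1+\lambda_2X_2$ and as $Z=\lambda_3X_3+\lambda_4X_4$. Multiplying these expressions and using \eqref{E:XY}, we get
$$Z^2<(\lambda_1Y_2+\lambda_2Y_1)(\lambda_3Y_4+\lambda_4Y_3)\leq W^2,$$
where $W$ is the average of the two factors.

Second, suppose that $Z:=X_4$ is a convex combination $\lambda_1X_1+\lambda_2X_2+\lambda_3X_3$. Put
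$$Q(y)=\lambda_1y_2y_3+\lambda_2y_1y_3+\lambda_3y_1y_2,\qquad L(y)=\tfrac12\sum_{a=1}^3(1-\lambda_a)y_a .$$
Then $Q\leq L^2$ on $\R^3$. Indeed, adding the same constant to $y_1,y_2,y_3$ does not change $L^2-Q$, and $Q\leq0$ when the median of the $y_a$ is zero. By \eqref{E:XY}, we get $Z^2<Q(Y_1,Y_2,Y_3)\leq W^2$ with $W=L(Y_1,Y_2,Y_3)$.

In both cases $Z$ and $W$ are probability vectors with $Z<W$ in every coordinate, which is absurd.
\end{proof}

\subsection{Feasible Conversions}

We give four constructions. In the first, each stratum dominates on its own part of the cube. Decompositions of the sample space are used in a similar way for mixtures of exponential families in \cite{Mon}.

\begin{lemma}\label{L:cover}
Suppose that the vertices of the cube are covered by sets $S_1,\dots,S_k$, where each $S_i$ spans either a simplex of $A_i$ or a square face on which $A_i$ and $B$ have the same diagonal. Then $(A_1,\dots,A_k;B)$ is feasible.
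\end{lemma}

\begin{proof}
Fix $h\in C_B$. For each $i$ there is an $f_i\in C_{A_i}$ with $f_i\leq h$ and with equality on $S_i$. If $S_i$ spans a simplex, choose $f\in C_{A_i}$ that vanishes on $S_i$ and is negative elsewhere, and add a large multiple of $f$ to $h$. If $S_i$ spans a square, scale any $f\in C_{A_i}$ and add an affine function so that it agrees with $h$ on the square; then subtract a large multiple of the indicator function of the opposite face, which is affine.

The table $e^{Kf_i}$ induces $A_i$ for every $K>0$, and $K^{-1}\ln\sum_ie^{Kf_i}$ tends to $\max_if_i=h$ as $K\to\infty$. So the sum induces $B$ for large $K$.
\end{proof}

The other three constructions use two strata whose variables are nearly independent.

\begin{lemma}\label{L:opposite}
If there are two opposite faces neither of which is reversed, then $(A_1,A_2;B)$ is feasible.
\end{lemma}

\begin{proof}
Let the faces be $(3,\pm)$, and put $\omega_\sigma=\alpha_3+\sigma\delta$. Choose $f\in C_{A_1}$, $g\in C_{A_2}$ and $h\in C_B$. We can scale $f$ and $g$ so that $\omega_\sigma(h)$ lies strictly between $\omega_\sigma(f)$ and $\omega_\sigma(g)$ for both $\sigma$. If one of $A_1,A_2$ agrees with $B$ on both faces, we make its function large and the other one small. Otherwise $A_1$ and $A_2$ differ on both faces, and we make both functions large. Thus
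$$\omega_\sigma(h)=p_\sigma\omega_\sigma(f)+(1-p_\sigma)\omega_\sigma(g),\qquad 0<p_\sigma<1 .$$
After perturbing $h$, we may assume that $p_+\neq p_-$.

Let $p$ be the function equal to $p_\sigma$ on the face $(3,\sigma)$. Then $pf+(1-p)g$ has the same coefficients $\alpha_3$ and $\delta$ as $h$. For $\ell=ax_1+bx_2$, we have $p\ell\equiv\frac12(p_+-p_-)(am_2+bm_1)$. So we can choose $\ell$ such that $p(f+\ell)+(1-p)g\equiv h$. Since $\ln p$ and $\ln(1-p)$ are affine, the tables $F=pe^{\eps(f+\ell)}$ and $G=(1-p)e^{\eps g}$ induce $A_1$ and $A_2$ for $\eps>0$. Finally, $\ln(F+G)\equiv\eps h+O(\eps^2)$ lies in $C_B$ for small $\eps$.
\end{proof}

For positive constants $p$ and $q$ with $p+q=1$, we shall use the Taylor expansion
\begin{equation}\label{E:taylor}
\ln(pe^u+qe^w)=pu+qw+\frac{pq}{2}(u-w)^2+\frac{pq(q-p)}{6}(u-w)^3+O\big((u-w)^4\big).
\end{equation}

\begin{lemma}\label{L:quadratic}
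If $A_1$ is induced by $-(a_1m_1+a_2m_2+a_3m_3)$ with all $a_j>0$, then $(A_1,A_2;B)$ is feasible for all $A_2$ and $B$.
\end{lemma}

\begin{proof}
Put $\ell=\sum_jx_j/a_j$. Then $\ell^2\equiv 2(a_1a_2a_3)^{-1}\sum_ja_jm_j$, so $-\ell^2\in C_{A_1}$. Choose $g\in C_{A_2}$ and $h\in C_B$ so small that $f=-\ell^2/4-g+2h$ lies in $C_{A_1}$. With $p=q=\frac12$, $u=\eps\ell+\eps^2f$ and $w=\eps^2g$, the expansion \eqref{E:taylor} gives $\ln(pe^u+qe^w)\equiv\eps^2h+O(\eps^3)$. So $pe^u$ and $qe^w$ realise the list for small $\eps>0$.
\end{proof}

In the last construction, the cubic terms of \eqref{E:taylor} produce the three-way interaction $\delta$.

\begin{lemma}\label{L:cubic}
Let $\{1,2,3\}$ be the disjoint union of possibly empty sets $J_0,J_1,J_2$, not all of size one. Suppose that $m_j\in\Cl_B$ for $j\in J_0$, and that $-m_j\in\Cl_{A_i}$ for $j\in J_i$ and $i=1,2$. Then $(A_1,A_2;B)$ is feasible.
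\end{lemma}

\begin{proof}
Put $M_i=\sum_{j\in J_i}m_j$ and $\ell=\pm(x_1+x_2+x_3)$, so that $\ell^2\equiv2(M_0+M_1+M_2)$. Let
$$r=pq\,\ell\,(pM_2-qM_1)+\frac{pq(q-p)}{6}\,\ell^3 .$$
Since $\delta(\ell m_j)=\pm1$ and $\delta(\ell^3)=\pm6$, we have
$$\delta(r)=\pm pq\,\big(p(|J_2|-1)-q(|J_1|-1)\big).$$
As $|J_1|$ and $|J_2|$ are not both $1$, we can fix $p$ and $q$ so that this is nonzero.

The cones are open, so there are $f\in C_{A_1}$, $g\in C_{A_2}$ and $h\in C_B$ with $\delta(h-pf-qg)\neq0$. Choose the sign of $\ell$, and scale $f,g,h$ by a common positive factor, so that $\delta(h-pf-qg)=\delta(r)$. Then
$$r+pf+qg-h\equiv N_0+N_1+N_2,$$
where $N_i$ is a linear combination of the $m_j$ with $j\in J_i$. Now put
$$u=\eps\ell-\eps^2\big(qM_1+\eps N_1/p\big)+\eps^3f,\qquad
w=-\eps^2\big(pM_2+\eps N_2/q\big)+\eps^3g .$$
By \eqref{E:taylor},
$$\ln(pe^u+qe^w)\equiv\eps^2\big(pqM_0+\eps N_0\big)+\eps^3\big(h+O(\eps)\big).$$
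For small $\eps>0$, the bracket containing $M_i$ is a nonnegative combination of the $m_j$ with $j\in J_i$. Hence $u\in C_{A_1}$, $w\in C_{A_2}$ and $\ln(pe^u+qe^w)\in C_B$.
\end{proof}

The one case that Lemma~\ref{L:cubic} leaves out leads exactly to the obstruction (E), and we arrive at the main result.

\begin{theorem}\label{thm:main}
Let $k\geq2$, and let $A_1,\dots,A_k$ and $B$ be triangulations of the $3$-dimensional cube.
\begin{enumerate}
\item If $k=2$, then $(A_1,A_2;B)$ is feasible if and only if neither \textup{(P)} nor \textup{(E)} holds.
\item If $k=3$, then $(A_1,A_2,A_3;B)$ is feasible if and only if \textup{(T)} does not hold.
\item If $k\geq4$, then $(A_1,\dots,A_k;B)$ is feasible.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are necessary by Lemmas~\ref{L:P}, \ref{L:E} and~\ref{L:T}. We prove that they are sufficient.

\emph{Two strata.} Assume that neither (P) nor (E) holds. By Lemma~\ref{L:opposite}, we may assume that every pair of opposite faces contains a reversed face. So there is a vertex $v$ whose three faces are reversed. By \eqref{E:parity}, the signs of $B$ on these faces have product $+1$. Negating a coordinate if necessary, we may assume that
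\begin{equation}\label{E:normal}
B(j,v_j)=+\quad\text{and}\quad A_1(j,v_j)=A_2(j,v_j)=-\qquad(j=1,2,3).
\end{equation}
If $A_1$ or $A_2$ is induced by a linear combination of the $m_j$, then its coefficients are negative by \eqref{E:normal}, and Lemma~\ref{L:quadratic} applies. If $B$ is induced by such a combination, then its coefficients are positive. So we may assume that the second alternative of Lemma~\ref{L:prism} holds for none of $A_1,A_2,B$.

Define $O_j\subseteq\{0,1,2\}$ as follows: $0\in O_j$ if $B(j,-v_j)=+$, and for $i=1,2$, $i\in O_j$ if $A_i(j,-v_j)=-$. By Lemma~\ref{L:prism}, we have $m_j\in\Cl_B$ in the first case and $-m_j\in\Cl_{A_i}$ in the second. If $O_j$ were empty, then the face $(j,-v_j)$ would be reversed, and \eqref{E:parity} would hold at the neighbour of $v$ in direction $j$. So each $O_j$ is nonempty.

Choose $o_j\in O_j$ for each $j$, and put $J_i=\{j:o_j=i\}$. Lemma~\ref{L:cubic} applies unless $o_1,o_2,o_3$ are distinct for every such choice. In that case the $O_j$ are three distinct singletons, and after permuting the coordinates we have $O_1=\{1\}$, $O_2=\{2\}$ and $O_3=\{0\}$. Applying \eqref{E:twist} and \eqref{E:normal} to $B$ in directions $1$ and $2$ gives $v_1=v_2$. Applying them to $A_1$ in directions $2$ and $3$ gives $v_2=v_3$. The map $x\mapsto-x$ fixes each $m_j$, so we may take $v=(1,1,1)$. The signs are now those of Table~\ref{T:signs}, so (E) holds, contrary to our assumption.

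\emph{Three strata.} Every edge of the cube is a simplex of every triangulation. If some face is not reversed, apply Lemma~\ref{L:cover} to that face and two disjoint edges of the opposite face. Suppose, then, that all faces are reversed. If $B$ has parallel diagonals on two opposite faces, then so do the $A_i$. In this case, apply Lemma~\ref{L:cover} to a triangle of $A_1$ in one of these faces, its translate in the other, and the edge joining the two remaining vertices. Otherwise, \eqref{E:twist} shows that every face diagonal of $B$ joins two vertices with $x_1x_2x_3=\sgn\delta$, and (T) holds.

\emph{Four or more strata.} Apply Lemma~\ref{L:cover} to four parallel edges, repeating one of them if $k>4$.
\end{proof}

\begin{corollary}\label{C:six}
Up to the symmetries of the cube and the exchange of $A_1$ and $A_2$, exactly six triples $(A_1,A_2;B)$ are infeasible without satisfying \textup{(P)}. In each of them $A_1\neq A_2$.
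\end{corollary}

\begin{proof}
Suppose that (E) holds, with $v,a,b$ as in Example~\ref{X:new}. This fixes all entries of Table~\ref{T:signs} except $A_1(1,-)$, $A_2(2,-)$ and $B(3,-)$. If one of these differs from the table, then its face is reversed and has sign $-$ in $B$, so (P) holds at a neighbour of $v$. Hence the triples in question are, up to symmetry, those with the signs of Table~\ref{T:signs}.

Each row of the table has exactly one pair of parallel diagonals, so it is of Type~III in \cite[Appendix~B]{LS}. It is realised by two triangulations, one for each diagonal of the rectangle spanned by the parallel pair. This gives eight triples. A symmetry that preserves the table, up to exchanging its first two rows, must fix $v$ and the third direction. The only nontrivial one is $x_1\leftrightarrow x_2$. It fixes both choices of $B$, and it matches the two choices of $A_1$ with the two choices of $A_2$. So there are $2\cdot3=6$ orbits.
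\end{proof}

When $A_1=A_2$, the only obstruction is therefore (P), which is \cite[Theorem~5.6]{LS}. For $A_1\neq A_2$, Linusson and Stamps count $4655$ symmetry classes, of which $351$ satisfy (P) and $4287$ were realised by their search. Given these counts, Corollary~\ref{C:six} shows that six of their seventeen remaining classes are infeasible and eleven are feasible, for a total of $4298$ feasible classes.

\section{Simpson Conversion in Higher Dimensions}\label{S:high}

We now take the vertex set to be $\{0,1\}^n$. Let $\kappa(n)$ be the least $k$ for which every list $(A_1,\dots,A_k;B)$ is feasible. Let $\kappa_0(n)\leq\kappa(n)$ be the least $k$ for which every such list with $A_1=\dots=A_k$ is feasible. Theorem~\ref{thm:main} gives $\kappa_0(3)=\kappa(3)=4$, and covering the cube by parallel edges as in its proof gives $\kappa(n)\leq2^{n-1}$. We determine both functions asymptotically. Throughout this section, $n$ is large.

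\subsection{Setup and Essential Lemmas}

Our aim is to build pairs $(A,B)$ that determine the share of each stratum, in almost every cell and to high accuracy, up to only $n+2$ parameters. The triangulations compare the slopes of edges with those of a few marked edges, and further comparisons force the marked slopes to be almost evenly spaced. The second step is in the spirit of the standard sequences of conjoint measurement \cite{LT}.

For an edge $E$ of the cube in direction $j$, the \emph{slope} $\partial f(E)$ is the value of $f$ at the end with $x_j=1$ minus its value at the other end. Put
$$s=2^{\lceil\sqrt n\rceil},\qquad L=10ns,\qquad T=L^2,$$
and let $I$ be the set of integers in $[-T,T]$. We make three choices.

\emph{Markers.} For each direction $j$ and each $t\in I$, choose an edge $R_{j,t}$ in direction $j$, so that these edges are at Hamming distance at least $n/4$ from one another. This can be done greedily, since there are $2^{O(\sqrt n)}$ markers and a ball of radius $n/4$ contains a fraction $2^{-\Omega(n)}$ of the vertices. Let $\Gamma$ be the set of ends of markers. Call a vertex $z$ \emph{clear} if, for every marker $R$, the smallest face of the cube containing $z$ and $R$ meets no other marker. Clear vertices lie outside $\Gamma$. If that face contains a vertex $y$ of another marker, then $z$ agrees with $y$ in the at least $n/4$ coordinates where $y$ differs from both ends of $R$. So all but a fraction $|\Gamma|^22^{-n/4}=2^{-\Omega(n)}$ of the vertices are clear.

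\emph{Test squares.} For all directions $i\neq j$ and all integers $t,t'$ and $d\geq0$ such that $t,\,t+d,\,t',\,t'+d+1\in I$, choose a square face in directions $i$ and $j$ with clear vertices. There are $2^{O(\sqrt n)}$ of these squares, so we can choose them greedily to be disjoint.

\emph{The set $U$.} Call a vertex \emph{free} if it is clear and lies on no test square. Join a vertex $z_0$ to a vertex $z$ by the path that changes the differing coordinates from left to right. If $z_0$ and $z$ are independent and uniformly random, then the vertex reached after processing any given number of coordinates is uniformly random. So the path consists of free vertices with probability $1-o(1)$. Fix $z_0$ such that the set $U$ of those $z$ whose path consists of free vertices has size $(1-o(1))2^n$. The path to any $z\in U$ stays in $U$.

Now let $\varphi:U\to\{1,\dots,s\}$ be arbitrary, and define a function $w$ on the vertices as follows. On $U$, put $w=10n\varphi$. On $R_{j,t}$, give $w$ slope $t$. On the test square for $(i,j,t,t',d)$, give $w$ the slopes
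$$t-\tfrac14,\ \ t+d+\tfrac14\ \text{ in direction } i,\qquad t'+\tfrac14,\ \ t'+d+\tfrac34\ \text{ in direction } j,$$
where in each pair the first slope is on the edge whose other coordinate is $0$. This is possible because both pairs differ by $d+\frac12$. Elsewhere put $w=0$. We say that a function $f$ \emph{follows} $w$ if
$$\sgn\big(\partial f(E)-\partial f(R_{j,t})\big)=\sgn\big(\partial w(E)-t\big)$$
whenever $E$ is an edge in direction $j$ with clear ends, $t\in I$ and $\partial w(E)\neq t$. A sum of functions that follow $w$ also follows $w$.

\begin{lemma}\label{L:follow}
There are triangulations $A$ and $B$ such that $f$ and $-h$ follow $w$ for all $f\in C_A$ and $h\in C_B$.
\end{lemma}

\begin{proof}
Let $\mathbf 1_\Gamma$ be the indicator function of $\Gamma$. For large $K$, the subdivisions induced by $K\mathbf 1_\Gamma+w$ and $K\mathbf 1_\Gamma-w$ are obtained from the one induced by $\mathbf 1_\Gamma$ by subdividing each cell according to $w$ and $-w$, respectively \cite[Section~2.3]{DRS}. Perturbing the heights generically, we refine them to triangulations $A$ and $B$.

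Let $E$ and $R=R_{j,t}$ be as above, at distance $d\geq1$. The smallest face containing them meets $\Gamma$ only in $R$. On this face, the affine function $1-\operatorname{dist}(\cdot,R)/d$ is at least $\mathbf 1_\Gamma$, with equality exactly at the ends of $E$ and $R$. So the rectangle spanned by $E$ and $R$ is a cell of the subdivision induced by $\mathbf 1_\Gamma$. Consequently, $A$ contains the diagonal of this rectangle on which $w$ has the larger sum, and $B$ contains the other diagonal. For any function $f$, the difference of the two diagonal sums, taken in a fixed order, is $\partial f(E)-\partial f(R)$. The lemma follows.
\end{proof}

\begin{lemma}\label{L:rigid}
If $f$ follows $w$, then there are an affine function $\ell$ and a number $\mu>0$ such that
$$\ell(z)+\mu\varphi(z)<f(z)<\ell(z)+\mu(\varphi(z)+1)\qquad\text{for all } z\in U.$$
\end{lemma}

\begin{proof}
Put $\gamma_j(t)=\partial f(R_{j,t})$, and call $\gamma_j(t+d)-\gamma_j(t)$ a \emph{$d$-increment} of $\gamma_j$. On any square, the two slopes of $f$ in one direction differ by the same amount as its two slopes in the other direction. On the test square for $(i,j,t,t',d)$, this amount is greater than $\gamma_i(t+d)-\gamma_i(t)$ and less than $\gamma_j(t'+d+1)-\gamma_j(t')$. So for $i\neq j$, every $d$-increment of $\gamma_i$ is less than every $(d+1)$-increment of $\gamma_j$. Taking $d=0$ shows that each $\gamma_j$ is increasing. Passing through a third direction shows that, for all $i$ and $j$, every $d$-increment of $\gamma_i$ is less than every $(d+2)$-increment of $\gamma_j$.

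Put $\lambda=(\gamma_1(T)-\gamma_1(-T))/(2T)>0$, and let $D$ be a $d$-increment of some $\gamma_j$, with $0\leq d\leq L$. The interval $[-T,T]$ contains $\lfloor 2T/(d+2)\rfloor\geq 2T/(d+3)$ consecutive subintervals of length $d+2$, so $D\leq(d+3)\lambda$. For $d\geq4$, it is covered by $\lceil 2T/(d-2)\rceil\leq 2T/(d-3)$ subintervals of length $d-2$, so $D\geq(d-3)\lambda$. The last bound is trivial for $d\leq3$. Hence
$$|\gamma_j(t)-\gamma_j(0)-\lambda t|\leq3\lambda\qquad\text{for } |t|\leq L.$$

Let $E$ be an edge in direction $j$ with both ends in $U$. Then $t=\partial w(E)$ is an integer with $|t|<L$, and $\gamma_j(t-1)<\partial f(E)<\gamma_j(t+1)$. So $\partial f(E)$ is within $4\lambda$ of $\gamma_j(0)+\lambda\,\partial w(E)$. Summing along the path from $z_0$ to $z\in U$ gives $|f(z)-\ell_0(z)-\lambda w(z)|\leq4n\lambda$, where
$$\ell_0(z)=f(z_0)-\lambda w(z_0)+\sum_j\gamma_j(0)\,(z-z_0)_j .$$
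Now take $\mu=10n\lambda$ and $\ell=\ell_0-\mu/2$.
\end{proof}

\subsection{Infeasible Conversions}

We count sign patterns, as Alon, Frankl and R\"odl \cite{AFR} did to bound the ranks of matrices with prescribed signs. Warren's theorem \cite{War} states that $m$ real polynomials of degree at most $d$ in $N\leq m$ variables take at most $(4edm/N)^N$ sign patterns in $\{+,-\}^m$.

\begin{lemma}\label{L:lower}
Fix $0<\eta<1$. If $n$ is large and $k\leq(1-\eta)2^n/n$, then there are triangulations $A$ and $B$ such that no sum of $k$ tables inducing $A$ induces $B$.
\end{lemma}

\begin{proof}
Suppose not. Given $\varphi$, take $A$ and $B$ from Lemma~\ref{L:follow}, and let $F_1,\dots,F_k$ be tables inducing $A$ whose sum $H$ induces $B$. Each $f_i=\ln F_i-\ln H$ follows $w$, and $\sum_ie^{f_i}=1$. Let $\ell_i$ and $\mu_i$ be given by Lemma~\ref{L:rigid}. For $z\in U$ and $t\in\{1,\dots,s\}$, the number
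$$\Phi_{z,t}=\sum_{i=1}^k e^{\ell_i(z)+\mu_it}-1$$
is negative if $t\leq\varphi(z)$ and positive if $t>\varphi(z)$. So the signs of these numbers determine $\varphi$.

Each $t$ has at most $b=\lceil\sqrt n\rceil+1$ binary digits. For each $i$, take as variables the exponentials of the $n+1$ coefficients of $\ell_i$, together with the numbers $\exp(2^a\mu_i)$ for $0\leq a<b$. Then $\Phi_{z,t}$ is a polynomial, not depending on $\varphi$, of degree at most $n+1+b\leq2n$ in $k(n+1+b)$ variables. For large $n$, the number of variables is at most $N=\lceil(1-\eta/2)|U|\rceil$, and we add unused variables to reach $N$. Since $|U|/2\leq N\leq s|U|$, Warren's theorem gives
$$s^{|U|}\leq\Big(\frac{8ens|U|}{N}\Big)^N\leq(16ens)^N .$$
As $\ln(16en)=o(\ln s)$, this implies $|U|\leq(1+o(1))N$, which is false for large $n$.
\end{proof}

\subsection{Feasible Conversions}

A \emph{product table} is the exponential of an affine function. Catalisano, Geramita and Gimigliano \cite[Theorem~4.1]{CGG} proved that, for $m\geq5$, the $t$-th secant variety of the Segre embedding of $(\mathbb P^1)^m$ has dimension $\min\{t(m+1),2^m\}-1$. The tangent space to the cone over the Segre variety at a product table $P$ is $\{P\ell:\ell\text{ affine}\}$. By Terracini's lemma, the tangent spaces at $t=\lceil2^m/(m+1)\rceil$ generic points span the whole space. Product tables are Zariski dense in the cone, so there are product tables $P_1,\dots,P_t$ on $\{0,1\}^m$ such that every function has the form $\sum_aP_a\ell_a$ with all $\ell_a$ affine.

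\begin{lemma}\label{L:upper}
If $n=m+r$ with $m\geq5$ and $r\geq0$, then $\kappa(n)\leq 2^r\lceil2^m/(m+1)\rceil+2^m$.
\end{lemma}

\begin{proof}
For $x,y\in\{0,1\}^d$, put $Q_y(x)=3^{-d}2^{d-\operatorname{dist}(x,y)}$. The $Q_y$ are product tables that sum to $1$. They form a basis of the functions on $\{0,1\}^d$, being the tensor power of such a basis for $d=1$.

Write the vertices of the $n$-cube as $(x,x')\in\{0,1\}^m\times\{0,1\}^r$, and take the $2^rt$ product tables $P_a(x)Q_y(x')$. Their sum $S(x)=\sum_aP_a(x)$ does not depend on $x'$. For a large constant $c$, all coefficients of $c-S$ in the basis $(Q_y)_{y\in\{0,1\}^m}$ are positive, so $c-S$ is a sum of $2^m$ further product tables. Dividing by $c$, we obtain $k=2^rt+2^m$ product tables $G_1,\dots,G_k$ with sum $1$. The linear map $(\ell_1,\dots,\ell_k)\mapsto\sum_iG_i\ell_i$, defined on lists of affine functions, is surjective, because its image contains every function of $x$ multiplied by any $Q_y(x')$.

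Given $f_i\in C_{A_i}$ and $h\in C_B$, consider the equation
$$\sum_{i=1}^kG_i\,e^{\eps f_i+\ell_i}=e^{\eps h}.$$
It holds when $\eps$ and all the $\ell_i$ are zero, and there its derivative with respect to the $\ell_i$ is the surjective map above. By the implicit function theorem, it has a solution in affine functions $\ell_i$ for small $\eps>0$. The $i$-th summand induces $A_i$, and the sum induces $B$.
\end{proof}

For $r=\lceil2\log_2n\rceil$, the bound in Lemma~\ref{L:upper} is $(1+O(\log n/n))2^n/n$. Together with Lemma~\ref{L:lower}, this proves our second result.

\begin{theorem}\label{thm:high}
As $n\to\infty$, both $\kappa_0(n)$ and $\kappa(n)$ are equal to $(1+o(1))\,2^n/n$. \qed
\end{theorem}

\section{Future Work}\label{S:future}

Theorem~\ref{thm:main} says which conversions occur, but not how often, and we have not addressed the conjecture in \cite[Section~6.1]{LS} that a Simpson conversion has probability $1/450$. In higher dimensions, the proof of Lemma~\ref{L:lower} is a counting argument, and it would be good to have an explicit pair of triangulations that needs about $2^n/n$ strata. We also do not know the value of $\kappa(4)$, or whether $\kappa_0(n)=\kappa(n)$ for every $n$.

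\end{document}
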